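\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=3cm]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\esym}{\varepsilon_{\mathrm{sym}}}
\newcommand{\Pa}{P_{\mathrm{A}}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\Db}{\overline{D}}
\newcommand{\Wt}{\widetilde{W}}

\title{The Optimal Cost of Data Augmentation\\ for Learning Invariant Many-Particle Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
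A learned potential conserves angular momentum only to the extent that it is rotation invariant. Klinteb\"ack, Ortner and Silberman showed that a least-squares polynomial of degree $K$ becomes exactly invariant when its data are augmented by a quadrature rule of degree $K$, which takes order $K^3$ rotations in three dimensions, whereas $T$ random rotations leave an error of order $T^{-1/2}$. We determine the best error attainable between these extremes. For $N$ uniformly distributed particles on the sphere and all $T\le cK^3$, the optimal normalised mean-square symmetrisation error is, up to constant factors,
\[
T^{-1}\exp\big(-\Theta(\min\{N,K\}\,T^{2/3}/K^2)\big).
\]
It is attained by a randomly thinned quadrature rule. No positively weighted rule does better, even one chosen after seeing the labels. For $N\ge K$, any inverse-polynomial accuracy therefore costs $O((K\log K)^{3/2})$ rotations instead of $K^3$. For bounded $N$, no rule improves on the square-root rate before $T$ has order $K^3$. We prove corresponding results on the circle.
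\end{abstract}

\section{Introduction}

Surrogate potentials fitted to data are widely used in molecular simulation. The potentials they replace are invariant under rotations, and a surrogate without this property exerts a spurious torque on the simulated system. Invariance can be built into the model. It can also be encouraged by adding rotated copies of the training data \cite{CDL20}, in which case the number of copies multiplies the size of the training problem. We ask how many copies a given accuracy requires.

Our starting point is the work of Klinteb\"ack, Ortner and Silberman \cite{KOS} on least-squares polynomials of total degree $K$ in $N$ particles on the circle or the sphere. Their Theorem~1 gives exact invariance when the rotations form a quadrature rule of degree at least $K$. Such a rule has at least of order $K^q$ nodes, where $q\in\{1,3\}$ is the dimension of the rotation group. Their Theorem~2 gives the rate $T^{-1/2}$, up to a logarithm, for $T$ independent rotations. They point out that their analysis guarantees no gain from a quadrature rule of degree below $K$.

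Tahmasebi, Weber and Jegelka \cite{TWJ} have since shown, for projection estimators with $p$ parameters and $n$ samples, that $T$ independent transformations contribute an excess risk of order $p/(nT)$, and that this is tight for independent sampling. Square-root bounds that are uniform over the model class appear in \cite{TW,TW2,TWJ}. Exact invariance can be obtained efficiently if one is willing to change the estimator \cite{STJJ}; here the estimator stays fixed. For a relative error $\delta$, the available augmentation guarantees thus ask for about $\min\{\delta^{-2},K^q\}$ rotations.

We show that the answer involves a third quantity,
\begin{equation}\label{eq:s}
s=\big(K+2K^2/N\big)^{1/2}\asymp K/\sqrt{\min\{N,K\}}.
\end{equation}
In the minimax sense of Definition~\ref{def:risk}, the number of rotations that is necessary and sufficient is
\begin{equation}\label{eq:cost}
T(\delta)\asymp\min\Big\{\delta^{-2},\ \ s^q\log^{q/2}\big(e+\delta^{-2}s^{-q}\big),\ \ K^q\Big\}.
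\end{equation}
The implied constants are absolute. The formula holds for all $N\ge2$ on the sphere and for $2\le N\le K$ on the circle. The middle term is new, as is the lower bound over all augmentation rules.

In Section~\ref{sec:informal} we explain where the scale $s$ comes from. In Section~\ref{sec:analysis} we extend the quadrature theorem of \cite{KOS} to rules of every degree, construct a random rule that improves the square-root rate by a Gaussian factor, and prove that this rule is optimal (Theorem~\ref{thm:opt}, the main result). In Section~\ref{sec:cost} we derive \eqref{eq:cost} and discuss two and three dimensions. One counting lemma is proved in the appendix.

\section{Angular momentum in polynomial models}\label{sec:informal}

This section is informal and is not used in the proofs.

Consider $N$ particles on the circle. Under a common rotation, the basis function $\prod_je^{ik_j\theta_j}$ oscillates with frequency $\sum_jk_j$. A quadrature rule of degree $L$ cancels the nonzero frequencies of modulus at most $L$. The model contains frequencies up to $K$, which is why exact invariance calls for $L\ge K$.

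However, the frequency $K$ occurs only when all the $k_j$ have the same sign. A typical basis function has about $\min\{N,K\}$ nonzero indices, of size about $K/\min\{N,K\}$ and with independent signs. Its frequency is of order $s$. If the non-invariant part of the fit is spread evenly over the basis, a rule of degree $L$ should leave only a fraction $e^{-cL^2/s^2}$ of it.

Gaussian laws of this kind are classical for tensor powers of a fixed representation \cite{Biane,TZ}. We need two versions that are uniform in $N$ and $K$. The first is an upper bound valid at every particle configuration, so that it applies to every target function. The second is a lower bound for each individual frequency, so that no rule can exploit a gap in the spectrum.

\section{Analysis of Data Augmentation}\label{sec:analysis}

Throughout, $d\in\{1,2\}$, $G=\SO(d+1)$ and $q=\dim G$. The group acts on configurations $R=(\br_1,\dots,\br_N)\in(S^d)^N$ by rotating every particle. All $L^2$ norms refer to uniform probability measures, $N,K\ge1$, and $s$ is given by \eqref{eq:s}. The letters $c,C$ denote positive absolute constants that may change from line to line.

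\subsection{Polynomial Regression}

Let $\cH_l$ be the space of spherical harmonics of degree $l$ on $S^d$, with dimension $h_l$ and standard orthonormal basis $Y_l^m$. For $d=1$ we have $m\in\{-l,l\}$ and $Y_l^m=e^{im\theta}$; for $d=2$ we have $|m|\le l$. In both cases
\begin{equation}\label{eq:addition}
|Y_l^m|=|Y_l^{-m}|,\qquad \sum_m|Y_l^m|^2=h_l.
\end{equation}
The model space $V=V_K^N$ has the orthonormal basis
\[
\varphi_{\bl\mathbf m}(R)=\prod_{j=1}^NY_{l_j}^{m_j}(\br_j),\qquad |\bl|:=\sum_jl_j\le K.
\]
Its dimension is $p=p_K^N$. We write $M=\sum_jm_j$. The reproducing kernel $k_R=\sum\overline{\varphi_{\bl\mathbf m}(R)}\,\varphi_{\bl\mathbf m}$ satisfies $\|k_R\|^2=p$ for every $R$.

\begin{lemma}\label{lem:mgf}
If a basis index $(\bl,\mathbf m)$ is chosen uniformly at random, then for all real $t$,
\[
\E\,e^{tM}\le\E\prod_{j=1}^N\cosh(tl_j)\le e^{t^2s^2/2}.
\]
\end{lemma}

\begin{proof}
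Given $\bl$, the $m_j$ are independent, symmetric and bounded by $l_j$. This gives the first inequality. The middle expression equals $\E\exp(t\sum_j\sigma_jl_j)$, where the $\sigma_j$ are independent random signs.

There are exactly $h_l$ ways to write $l=\epsilon+g_1+\dots+g_d$ with $\epsilon\in\{0,1\}$ and integers $g_a\ge0$. We may therefore generate $\bl$ as
\begin{equation}\label{eq:urn}
l_j=\epsilon_j+g_{j,1}+\dots+g_{j,d},
\end{equation}
with $(\epsilon,g)$ uniform among the arrays of total at most $K$. Condition on $\epsilon$ and $\sigma$, and put $k=K-|\epsilon|$ and $D=dN+1$. The $g_{j,a}$ and the slack $K-|\bl|$ form a uniform composition of $k$ into $D$ nonnegative parts. This is the law of the colour counts in $k$ draws from a P\'olya urn that starts with one ball of each of $D$ colours.

Give the colour $(j,a)$ the value $\sigma_j$ and the slack colour the value $0$. The mean value $v_i$ of the balls in the urn after $i$ draws is a martingale, and
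\[
\sum_j\sigma_jl_j=\sum_j\sigma_j\Big(\epsilon_j+\frac{dk}{D}\Big)+(D+k)(v_k-v_0).
\]
Given the past, $v_i-v_{i-1}$ lies in an interval of length $2/(D+i)$. By Hoeffding's lemma, the last term has conditional moment generating function at most $e^{t^2\alpha/2}$, where
\[
\alpha=(D+k)^2\sum_{i=1}^k(D+i)^{-2}\le\frac{k(D+k)}{D}\le k+\frac{K^2}{N}.
\]
Averaging over $\sigma$ contributes a further factor at most $e^{t^2\alpha'/2}$, where
\[
\alpha'=\sum_j(\epsilon_j+k/N)^2=|\epsilon|+\frac{2|\epsilon|k+k^2}{N}\le|\epsilon|+\frac{K^2}{N}.
\]
Finally, $\alpha+\alpha'\le s^2$.
\end{proof}

\subsection{Subspaces of Fixed Angular Momentum}

Let $\cD(Q)$ be the unitary map $P\mapsto P\circ Q$ on $V$. Under this action,
\begin{equation}\label{eq:decomp}
V\cong\bigoplus_{\ell=0}^K\cH_\ell^{\oplus a_\ell}
\end{equation}
for certain multiplicities $a_\ell$. Let $E_\ell$ be the orthogonal projection onto the $\ell$th summand, and let $E_{>L}=\sum_{\ell>L}E_\ell$. The range $B$ of $E_0$ consists of the invariant polynomials. The symmetrisation error of \cite{KOS} is
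\[
\esym(P)=\|P-E_0P\|=\|E_{>0}P\|.
\]
We also set
\[
\eta(u)=(1+2u^2)\,e^{-u^2/2}\le4e^{-u^2/4}.
\]

\begin{lemma}\label{lem:point}
For every configuration $R$ and every integer $L\ge0$,
\[
\|E_{>L}k_R\|^2\le p\,\eta\big((L+1)/s\big).
\]
\end{lemma}

\begin{proof}
Let $J$ be the self-adjoint generator of rotations defined by $J\varphi_{\bl\mathbf m}=M\varphi_{\bl\mathbf m}$. By \eqref{eq:addition} and Lemma~\ref{lem:mgf},
\[
\langle\cosh(tJ)k_R,k_R\rangle=\sum_{|\bl|\le K}\prod_j\sum_me^{tm}|Y_{l_j}^m(\br_j)|^2
\le\sum_{|\bl|\le K}\prod_jh_{l_j}\cosh(tl_j)\le pe^{t^2s^2/2}.
\]
Apply this to $Q\cdot R$, use $k_{Q\cdot R}=\cD(Q)^*k_R$, and average over $Q$. The average of $\cD(Q)\cosh(tJ)\cD(Q)^*$ acts on the $\ell$th summand as the scalar $\gamma_\ell=h_\ell^{-1}\sum_m\cosh(tm)$. This is immediate for $d=1$ and is Schur's lemma for $d=2$. Thus
\[
\sum_\ell\gamma_\ell\|E_\ell k_R\|^2\le pe^{t^2s^2/2}.
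\]
For $\ell\ge1$ and $t>0$ we have $\gamma_\ell\ge\sinh(\ell t)/(\ell t)$. For $d=1$ this is clear. For $d=2$, the trapezoidal rule overestimates the mean of $\cosh(t\,\cdot)$ on $[-\ell,\ell]$, and $\gamma_\ell$ puts still more weight on the endpoints. The function $\sinh(y)/y$ is increasing for $y>0$ and at least $e^y/(1+2y)$. Taking $t=(L+1)/s^2$ proves the claim.
\end{proof}

The next lemma shows that the scale $s$ cannot be reduced. Put $b_\ell=1$ for $d=1$ and $b_\ell=2\ell+1$ for $d=2$; this is the multiplicity of $\cH_\ell$ in $L^2(G)$.

\begin{lemma}\label{lem:mult}
Let $N\ge2$, and assume $N\le K$ if $d=1$. For $1\le\ell\le K/20$,
\[
a_\ell\ge c\,b_\ell\,p\,s^{-q}e^{-C\ell^2/s^2}\qquad\text{and}\qquad a_\ell\ge Kh_\ell/4.
\]
\end{lemma}

The proof is in the appendix.

\subsection{Data Augmentation}

Let $f$ be an invariant function, with data $R_1,\dots,R_n$ and labels $Y_i=f(R_i)$. The design operator is $A\colon V\to\mathbb C^n$, $AP=(P(R_i))_i$. Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $\Gamma=A^*A/n$.

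A \emph{rule} is a probability measure $\mu=\sum_{t=1}^Tw_t\delta_{Q_t}$ on $G$; in particular, its weights are nonnegative. As in \cite{KOS}, the augmented approximant $\Pa$ is a minimiser over $V$ of
\[
\sum_{t=1}^Tw_t\,\|A\cD(Q_t)P-Y\|^2.
\]
Let $\bar P$ minimise $\|AP-Y\|$ over the invariant space $B$, and put
\[
r=Y-A\bar P,\qquad\varrho^2=\frac{\|r\|^2}{n},\qquad z=\frac{A^*r}{n}=\frac1n\sum_ir_ik_{R_i},\qquad\Db=\sum_tw_t\cD(Q_t).
\]
The normal equations for $\bar P$ say that $z\in B^\perp$. The following is Lemma~4 of \cite{KOS} with explicit constants.

\begin{lemma}\label{lem:schur}
If $\lambda_->0$, then $\lambda_-\,\esym(\Pa)\le\|\Db^*z\|\le\lambda_+\,\esym(\Pa)$.
\end{lemma}

\begin{proof}
The operator $\Gamma_\mu=\sum_tw_t\cD(Q_t)^*\Gamma\cD(Q_t)$ has spectrum in $[\lambda_-,\lambda_+]$. Since $\bar P$ is invariant, the normal equations read $\Gamma_\mu(\Pa-\bar P)=\Db^*z$, and the right side lies in $B^\perp$. Hence $E_{>0}\Pa$ is the image of $\Db^*z$ under the compression of $\Gamma_\mu^{-1}$ to $B^\perp$. This compression has spectrum in $[\lambda_+^{-1},\lambda_-^{-1}]$.
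\end{proof}

The first inequality holds trivially when $\lambda_-=0$.

We call the data \emph{isotropic} if the $R_i$ are independent and each has a $G$-invariant law. Any fixed or independent data can be made isotropic without adding rows or labels: apply one independent uniform rotation to each configuration. If, for example, one particle is pinned and the others are uniform, as in several tests of \cite{KOS}, the resulting data are uniform.

\begin{lemma}\label{lem:high}
For isotropic data and every integer $L\ge0$,
\[
\E\|E_{>L}z\|^2\le\eta\Big(\frac{L+1}{s}\Big)\,\frac pn\,\E\varrho^2.
\]
\end{lemma}

\begin{proof}
Replace each $R_i$ by $U_i\cdot R_i$, with independent uniform $U_i\in G$. This preserves the law of the data. It also leaves $r$ unchanged, because $f$ and the elements of $B$ are invariant. Given the $R_i$, the vectors $E_{>L}k_{U_i\cdot R_i}=\cD(U_i)^*E_{>L}k_{R_i}$ are independent and have mean zero. The conditional expectation of $\|E_{>L}z\|^2$ is therefore $n^{-2}\sum_i|r_i|^2\|E_{>L}k_{R_i}\|^2$. Now apply Lemma~\ref{lem:point}.
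\end{proof}

\subsubsection{Quadrature Data Augmentation}

Let $\cP_L$ be the span of the matrix coefficients of $\cH_0,\dots,\cH_L$. Its dimension is $\sum_{\ell\le L}b_\ell h_\ell$, so
\begin{equation}\label{eq:dim}
(L+1)^q\le\dim\cP_L\le2(L+1)^q.
\end{equation}
A rule has \emph{degree} $L$ if it agrees with Haar measure on $\cP_L$. There are such rules with at most $(L+1)^q$ nodes: equally spaced angles on $\SO(2)$, and on $\SO(3)$ the product of two such rules with a Gauss--Legendre rule in Euler angles (see \cite{GP}).

\begin{theorem}\label{thm:quad}
Let $\mu$ be a rule of any degree $L\ge0$. For every data set,
\begin{equation}\label{eq:quad1}
\lambda_-\,\esym(\Pa)\le\|E_{>L}z\|.
\end{equation}
For isotropic data and every invariant target,
\begin{equation}\label{eq:quad2}
\E\big[\lambda_-^2\,\esym(\Pa)^2\big]\le\eta\Big(\frac{L+1}{s}\Big)\,\frac pn\,\E\varrho^2.
\end{equation}
\end{theorem}

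\begin{proof}
The operator $\Db^*$ is a contraction and vanishes on the summands $1\le\ell\le L$ of \eqref{eq:decomp}. Hence $\|\Db^*z\|\le\|E_{>L}z\|$, and Lemmas~\ref{lem:schur} and~\ref{lem:high} apply.
\end{proof}

\begin{remark}
For $L\ge K$ the right side of \eqref{eq:quad1} vanishes, which is Theorem~1 of \cite{KOS}. Estimate \eqref{eq:quad2} covers the range $L<K$ discussed in their Remark~2. Gaussian decay sets in as soon as $L$ exceeds a constant multiple of $s$.
\end{remark}

\subsubsection{Randomly Thinned Quadrature}

We now combine exactness in low degree with Monte Carlo cancellation in high degree. The construction is a version of the flight phase in balanced sampling \cite{DT}, with isotropic steps as in discrepancy rounding \cite{LM,Bansal}. We include the short proof.

\begin{lemma}\label{lem:thin}
Let $\mu_0$ be a rule and let $T\ge6(L+1)^q$. There is a random rule $\mu$ with at most $T$ nodes that always agrees with $\mu_0$ on $\cP_L$ and satisfies
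\[
\E\Big\|\int v\,d(\mu-\mu_0)\Big\|^2\le\frac6T
\]
for every function $v$ from $G$ to the unit ball of a Hilbert space.
\end{lemma}

\begin{proof}
By repeating nodes, write $\mu_0=\sum_iw_i\delta_{Q_i}$ with all $w_i\in[0,3/T]$. Call $i$ \emph{free} if $0<w_i<3/T$. As long as the number $k$ of free indices exceeds $2T/3$, perform the following step.

Let $\mathcal U$ be the space of real vectors $u$, supported on the free indices, with $\sum_iu_iF(Q_i)=0$ for all $F\in\cP_L$. As $\cP_L$ has a real basis, \eqref{eq:dim} gives $\dim\mathcal U\ge k-T/3\ge k/2$. Choose an orthonormal basis $(u^j)$ of $\mathcal U$. The numbers $t$ for which all entries of $w+tu^j$ lie in $[0,3/T]$ form an interval $[-\alpha_j,\beta_j]$ with $\alpha_j,\beta_j>0$. Select $j$ with probability $\gamma/(\alpha_j\beta_j)$, where $\gamma$ normalises these probabilities. Then select $t\in\{-\alpha_j,\beta_j\}$ with mean zero, and add $\xi=tu^j$ to $w$.

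Given $j$, the variance of $t$ is $\alpha_j\beta_j$. Conditionally on the previous steps, $\xi$ therefore has mean zero, and its covariance is $\gamma$ times the orthogonal projection onto $\mathcal U$. Consequently
\begin{equation}\label{eq:step}
\E\Big\|\sum_i\xi_iv(Q_i)\Big\|^2\le\gamma k\le2\gamma\dim\mathcal U=2\,\E\|\xi\|^2.
\end{equation}
Each step reduces the number of free indices, so the process stops after a bounded number of steps, at some $w^*$. Integrals of $\cP_L$ are preserved, including the total mass. At most $2T/3$ indices are free at the end and at most $T/3$ have weight $3/T$, so at most $T$ nodes remain. Summing \eqref{eq:step} over the orthogonal martingale increments bounds the required expectation by $2\,\E\|w^*\|^2\le6/T$.
\end{proof}

For $0\le L\le K$, the \emph{thinned rule} is obtained by applying Lemma~\ref{lem:thin} to a rule $\mu_0$ of degree $K$. It is drawn independently of the data.

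\begin{theorem}\label{thm:thin}
Let $T\ge6(L+1)^q$. For every fixed data set, the thinned rule satisfies
\begin{equation}\label{eq:thin1}
\E\big[\lambda_-^2\,\esym(\Pa)^2\big]\le\frac6T\,\|E_{>L}z\|^2.
\end{equation}
For isotropic data and every invariant target,
\begin{equation}\label{eq:thin2}
\E\big[\lambda_-^2\,\esym(\Pa)^2\big]\le\frac6T\;\eta\Big(\frac{L+1}{s}\Big)\,\frac pn\,\E\varrho^2.
\end{equation}
\end{theorem}

\begin{proof}
Put $v(Q)=\cD(Q)^*E_{>L}z$, a function of constant norm $\|E_{>L}z\|$. Since $\mu$ has degree $L$, we have $\Db^*z=\int v\,d\mu$. Since $\mu_0$ has degree $K$, we have $\int v\,d\mu_0=0$. Lemmas~\ref{lem:schur} and~\ref{lem:thin} give \eqref{eq:thin1}, and Lemma~\ref{lem:high} then gives \eqref{eq:thin2}.
\end{proof}

\begin{remark}
For $T$ independent uniform rotations, $\E\|\Db^*z\|^2=\|z\|^2/T$. This is the square-root rate of \cite{KOS}. At the price of a factor $6$, the thinned rule replaces $z$ by its part of angular momentum above $L$, where $L+1$ may be taken of order $T^{1/q}$.
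\end{remark}

\subsubsection{Optimal Data Augmentation}

From now on the $R_i$ are independent and uniform. Let $\cG$ be the event $\frac12\le\lambda_-\le\lambda_+\le\frac32$. The operator $\Gamma$ is an average of $n$ independent positive rank-one operators of norm $p$ and mean $I$. The matrix Chernoff inequality \cite[Theorem~1.1]{Tropp}, used as in \cite{CDL13}, gives
\[
\Prob(\cG^c)\le2p\,e^{-n/(10p)}.
\]
We assume $n\ge10p\log(4p)$, so that $\Prob(\cG)\ge\frac12$. This is a quantitative form of the full-rank assumption in \cite{KOS}. Let $f_K$ be the $L^2$ projection of $f$ onto $B$. Since $f_K$ competes with $\bar P$, we have $\E\varrho^2\le\|f-f_K\|^2$.

\begin{definition}\label{def:risk}
A \emph{procedure} of size $T$ is a measurable choice of a rule with at most $T$ nodes. It may depend on the configurations, the labels and auxiliary randomness. We let $\cR(T)$ be the infimum of all $\kappa$ for which some procedure of size $T$ satisfies
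\begin{equation}\label{eq:risk}
\E\big[\mathbf 1_{\cG}\,\esym(\Pa)^2\big]\le\kappa\,\frac pn\,\|f-f_K\|^2\qquad\text{for all invariant }f\in L^2.
\end{equation}
\end{definition}

The lower bound uses an inequality of Cassels--Montgomery type; see \cite{BDS,BGG} for versions on general manifolds. Let $\widehat\mu(\ell)=\sum_tw_tD^\ell(Q_t)$, where $D^\ell(Q)$ is the matrix of $P\mapsto P\circ Q$ in a real orthonormal basis of $\cH_\ell$.

\begin{lemma}\label{lem:CM}
For every rule with at most $T$ nodes and every integer $L\ge1$,
\[
\sum_{\ell=1}^{2L}b_\ell\|\widehat\mu(\ell)\|_F^2\ge\frac{L^q}{T}-1.
\]
\end{lemma}

\begin{proof}
Let $\chi_\ell$ be the character of $\cH_\ell$, and put $\Phi=(\sum_{\ell\le L}b_\ell\chi_\ell)^2/\dim\cP_L$. Then $\Phi\ge0$, $\int\Phi=1$ and $\Phi(I)=\dim\cP_L$. We can expand $\Phi=\sum_{\ell\le2L}\phi_\ell b_\ell\chi_\ell$, with $\phi_\ell=h_\ell^{-1}\int\Phi\chi_\ell\le1$. Keeping only the diagonal terms of the double sum gives
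\[
\frac{\dim\cP_L}{T}\le\sum_{t,t'}w_tw_{t'}\Phi(Q_t^{-1}Q_{t'})=\sum_{\ell=0}^{2L}\phi_\ell b_\ell\|\widehat\mu(\ell)\|_F^2.
\]
The term $\ell=0$ equals $1$, and \eqref{eq:dim} finishes the proof.
\end{proof}

\begin{theorem}\label{thm:opt}
There are absolute constants $c_0,c,C>0$ with the following property. Let $N\ge2$, with $N\le K$ if $d=1$, and let $n\ge10p\log(4p)$. For $1\le T\le c_0K^q$,
\begin{equation}\label{eq:main}
\frac cT\exp\Big(-C\,\frac{T^{2/q}}{s^2}\Big)\le\cR(T)\le\frac CT\exp\Big(-c\,\frac{T^{2/q}}{s^2}\Big).
\end{equation}
The upper bound holds for all $N$ and $T$, and is attained by a procedure that ignores the data. Moreover, $\cR(T)=0$ for $T\ge(K+1)^q$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} If $T\ge(K+1)^q$, use a rule of degree $K$. If $T<6$, use no augmentation and apply \eqref{eq:quad2} with $L=0$, noting that $s\ge1$. Otherwise use the thinned rule with $L+1=\lfloor(T/6)^{1/q}\rfloor\ge\frac12(T/6)^{1/q}$. As $\mathbf 1_{\cG}\le4\lambda_-^2$, estimate \eqref{eq:thin2} gives $\cR(T)\le96\,T^{-1}e^{-(L+1)^2/(4s^2)}$.

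\emph{A deterministic lower bound.} Since $1\le T\le c_0K^q$, we can make $K$ as large as we wish by taking $c_0$ small. Put
\[
L=\big\lceil\max\{(2T)^{1/q},\,s/100\}\big\rceil.
\]
We have $s\le\sqrt2K$, so $2L\le K/20$ for small $c_0$. Also $L^q/T-1\ge L^q/(2T)\ge cs^q/T$, and $L^2/s^2\le C(1+T^{2/q}/s^2)$. By Lemmas~\ref{lem:mult} and~\ref{lem:CM}, every rule with at most $T$ nodes satisfies
\begin{equation}\label{eq:frob}
\sum_{\ell=1}^{2L}a_\ell\|\widehat\mu(\ell)\|_F^2\ge c\,\frac pT\,e^{-CT^{2/q}/s^2}.
\end{equation}

\emph{A random target.} The invariant $\br_1\cdot\br_2$ has a law without atoms. We can therefore choose finitely many smooth functions $\psi_j\colon[-1,1]\to[0,1]$ with disjoint supports such that, with probability at least $\frac34$, the $n$ sampled values of this invariant lie in $n$ different sets $\{\psi_j=1\}$. Let $\cG'$ be the intersection of this event with $\cG$, so that $\Prob(\cG')\ge\frac14$. Put
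\[
f(R)=\sum_j\zeta_j\,\psi_j(\br_1\cdot\br_2),
\]
with independent real standard Gaussians $\zeta_j$. Then $f$ is smooth and invariant, and $\E\|f-f_K\|^2\le\E\|f\|^2\le1$.

Condition on configurations in $\cG'$. The label vector $Y$ is then standard Gaussian, and $z$ is a centred Gaussian element of the space of real-valued functions in $B^\perp$. For $u$ in that space,
\[
\E\langle z,u\rangle^2=\frac1{n^2}\min_{v\in B}\|A(u-v)\|^2\ge\frac{\|u\|^2}{2n}.
\]
Thus $z$ has the law of $z'+(2n)^{-1/2}X$, where $X$ is standard Gaussian and independent of $z'$.

\emph{All rules at once.} The decomposition \eqref{eq:decomp} also holds, isometrically, for real-valued functions. It identifies $E_\ell z$, $E_\ell z'$ and $E_\ell X$ with real $h_\ell\times a_\ell$ matrices $Z_\ell$, $Z'_\ell$ and $X_\ell$, and
\[
\|\Db^*z\|^2=\sum_{\ell\ge1}\|\widehat\mu(\ell)^{\mathsf T}Z_\ell\|_F^2.
\]
Fix $1\le\ell\le2L$. Given $z'$, choose a matrix $U$ with $a_\ell-h_\ell$ orthonormal columns and $Z'_\ell U=0$. Then
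\[
Z_\ell Z_\ell^{\mathsf T}\succeq\frac1{2n}(X_\ell U)(X_\ell U)^{\mathsf T},
\]
and $X_\ell U$ is a standard Gaussian matrix. For $h\le m$, the least singular value of an $h\times m$ standard Gaussian matrix is at least $\sqrt m-\sqrt h-t$ with probability at least $1-e^{-t^2/2}$ \cite[Theorem~II.13]{DS}. Take $t=\sqrt{a_\ell}/4$ and recall that $a_\ell\ge Kh_\ell/4$. For large $K$ we obtain, with conditional probability at least $1-Ke^{-K/128}\ge\frac12$,
\[
Z_\ell Z_\ell^{\mathsf T}\succeq\frac{a_\ell}{8n}\,I\qquad\text{for all }1\le\ell\le2L.
\]
On this event, Lemma~\ref{lem:schur} and \eqref{eq:frob} give
\[
\esym(\Pa)^2\ge\frac49\|\Db^*z\|^2\ge c\,\frac{p}{nT}\,e^{-CT^{2/q}/s^2}
\]
simultaneously for all rules with at most $T$ nodes. The event is contained in $\cG$ and has total probability at least $\frac18$. Averaging \eqref{eq:risk} over $f$ proves the lower bound.
\end{proof}

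\section{The Number of Rotations}\label{sec:cost}

For $0<\delta<1$, let $T(\delta)$ be the least $T$ with $\cR(T)\le\delta^2$.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:opt} on $N$, $K$ and $n$, formula \eqref{eq:cost} holds.
\end{corollary}

\begin{proof}
Put $x=\delta^{-2}s^{-q}$. By Theorem~\ref{thm:opt}, a large constant multiple of any of the three terms in \eqref{eq:cost} suffices. For the middle term, the upper bound in \eqref{eq:main} is then at most $s^{-q}(e+x)^{-1}\le\delta^2$.

Conversely, suppose $T$ is at most $c_1$ times the minimum, where $c_1\le c_0$ is small. If $x\le1$, then $T\le c_1\delta^{-2}\le s^q$, so $\cR(T)\ge c/T>\delta^2$. If $x>1$, then
\[
\cR(T)\ge\frac{c\,(e+x)^{-1/2}}{c_1s^q\log^{q/2}(e+x)}>\frac1{s^qx}=\delta^2.\qedhere
\]
\end{proof}

\subsection{Results in Two Dimensions}

The rule with $T$ equally spaced angles has degree $T-1$, so the factor in \eqref{eq:quad2} is $\eta(T/s)$. For $N\ge K$, any inverse-polynomial accuracy is reached with $O(\sqrt{K\log K})$ rotations, compared with $K+1$ for exact quadrature.

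Some restriction on $N$ is needed for the lower bound on the circle. If $K$ is odd, averaging over $\pm I$ cancels every basis function of top degree. The argument of Lemma~\ref{lem:high} then gives $\cR(2)\le4p_{K-1}^N/p_K^N$, which tends to zero as $N\to\infty$.

\subsection{Results in Three Dimensions}

For bounded $N$, including the case $N=3$ tested in \cite{KOS}, we have $s\asymp K$. Hence $\cR(T)\asymp1/T$ throughout $T\le c_0K^3$. In this range, no choice of nodes and positive weights improves on independent rotations by more than a constant factor.

For $N\ge K$ we have $s\asymp\sqrt K$. If $\delta=K^{-\alpha}$ with fixed $\alpha\ge3/2$, then
\[
T(\delta)\asymp(K\log K)^{3/2}\qquad(K\to\infty),
\]
with constants depending on $\alpha$. Quadrature of degree $K$ needs order $K^3$ rotations, and independent sampling needs order $K^{2\alpha}$. For $\log K\le N\le K$, the optimal number is of order $K^3(\log K/N)^{3/2}$.

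\section{Conclusion}

We have determined, up to absolute constants, how many rotations augmented least squares needs to reach a given symmetrisation error. The cost is set by the angular momentum $s$ of a typical basis function until the required accuracy is so high that exact quadrature is as cheap. For few particles, $s$ is comparable to $K$ and the high cost found in \cite{KOS} is unavoidable. For many particles, the cost falls to nearly the square root of that of exact quadrature.

The saving concerns approximate invariance, and it uses isotropic data, which a preliminary random rotation provides. The lower bound is a worst case over targets and applies to a positively weighted rule shared by all samples. We have not matched the constants in the two exponents of \eqref{eq:main}, and we have not tested numerically the values of $N$ and $K$ at which the saving becomes useful. Nonlinear models are not covered.

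\section{Appendix}

We prove Lemma~\ref{lem:mult}. Let $W_K^N(\ell)$ be the number of basis indices with $M=\ell$, and let $\Wt_K^N(\ell)$ count those that also satisfy $|\bl|\equiv K\pmod2$. For $\ell\ge0$,
\[
a_\ell=W_K^N(\ell)\quad(d=1),\qquad a_\ell=W_K^N(\ell)-W_K^N(\ell+1)\quad(d=2).
\]

\paragraph{Step 1: two identities.}
For $|x|<1$ put
\[
\Delta=1-2x\cos\theta+x^2,\qquad g_\ell^k=\frac1{2\pi}\int_{-\pi}^\pi\Delta^{-k}\cos(\ell\theta)\,d\theta.
\]
At a rotation by $\theta$ we have $\sum_l\chi_lx^l=\omega/\Delta$, where $\omega=1-x^2$ for $d=1$ and $\omega=1+x$ for $d=2$. Therefore
\begin{equation}\label{eq:gf}
\sum_{K\ge0}W_K^N(\ell)x^K=\frac{\omega^N}{1-x}\,g_\ell^N,\qquad\sum_{K\ge0}\Wt_K^N(\ell)x^K=\frac{\omega^N}{1-x^2}\,g_\ell^N.
\end{equation}
Differentiation in $\theta$ gives
\begin{align*}
(\Delta^{-k})'&=-2kx\sin\theta\,\Delta^{-k-1},\\
\big(\cos(\theta/2)\,\Delta^{-k}\big)'&=-\sin(\theta/2)\big[k(1+x)^2\Delta^{-k-1}-(k-\tfrac12)\Delta^{-k}\big].
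\end{align*}
Integrate these by parts against $\sin(\ell\theta)$ and $2\sin((\ell+\frac12)\theta)$, respectively. The boundary terms vanish, and we get
\begin{align}
\ell\,g_\ell^k&=kx\,(g_{\ell-1}^{k+1}-g_{\ell+1}^{k+1}),\label{eq:ibp1}\\
(\ell+\tfrac12)(g_\ell^k+g_{\ell+1}^k)&=k(1+x)^2(g_\ell^{k+1}-g_{\ell+1}^{k+1})-(k-\tfrac12)(g_\ell^k-g_{\ell+1}^k).\label{eq:ibp2}
\end{align}
Take $k=N-1\ge1$. By \eqref{eq:gf} and \eqref{eq:ibp1}, for $\ell\ge1$,
\begin{equation}\label{eq:id1}
W_K^N(\ell-1)-W_K^N(\ell+1)=\frac{\ell}{N-1}\cdot
\begin{cases}
W_{K+1}^{N-1}(\ell)-W_{K-1}^{N-1}(\ell),&d=1,\\[2pt]
W_{K+1}^{N-1}(\ell)+W_K^{N-1}(\ell),&d=2.
\end{cases}
\end{equation}
For $d=1$ the right side is nonnegative and $M\equiv|\bl|\pmod2$. So $\Wt_K^N$ is supported on $\ell\equiv K\pmod2$, where it equals $W_K^N$, and it is nonincreasing along the nonnegative such $\ell$. For $d=2$ and any $N\ge1$, the function $\Wt_K^N$ lists the weight multiplicities of a representation of $\SO(3)$, so it is nonincreasing on all $\ell\ge0$.

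For $d=2$, multiply \eqref{eq:ibp2} by $(1+x)^{N-1}/(1-x^2)$ and extract the coefficient of $x^K$. With $\Wt=\Wt_K^{N-1}$, this yields
\begin{equation}\label{eq:id2}
\begin{split}
(N-1)\,a_\ell&=(\ell+\tfrac12)\big(\Wt(\ell)+\Wt(\ell+1)\big)+(N-\tfrac32)\big(\Wt(\ell)-\Wt(\ell+1)\big)\\
&\ge(\ell+\tfrac12)\,\Wt(\ell).
\end{split}
\end{equation}

\paragraph{Step 2: a lower bound for the weights.}
Let $1\le\ell\le K/10$. If $d=1$, assume also that $N\ge2$ and $\ell\equiv K\pmod2$; if $d=2$, allow any $N\ge1$. We claim that
\begin{equation}\label{eq:weight}
\Wt_K^N(\ell)\ge c\,p_K^N\,s^{-1}e^{-C\ell^2/s^2}.
\end{equation}
Choose a basis index uniformly. The number of indices with $|\bl|=k$ is nondecreasing in $k$, since its generating function is $(1+x)^N(1-x)^{-dN}$. The event $\mathcal A=\{|\bl|\ge K/2,\ |\bl|\equiv K\bmod2\}$ therefore has probability at least $\frac14$.

We use the blocking argument of Montgomery-Smith \cite{MS}. Fix $\bl$ in $\mathcal A$. The $m_j$ are independent and symmetric, with $\E m_j^2\ge l_j^2/3$ and hence $\E m_j^4\le3(\E m_j^2)^2$. Any partial sum $S$ of them satisfies $\E S^4\le3(\E S^2)^2$. By symmetry and the Paley--Zygmund inequality,
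\[
\Prob\big(S\ge\tfrac12(\E S^2)^{1/2}\big)\ge\tfrac3{32}.
\]
At most $\nu=\min\{N,K\}$ of the $l_j$ are nonzero. Split them into $k=\lceil100\nu\ell^2/K^2\rceil\le\nu$ groups, possibly empty, each of size at most $2\nu/k$. By Cauchy--Schwarz, the standard deviations of the group sums add up to at least $|\bl|\sqrt{k/(6\nu)}$. With probability at least $(3/32)^k$ we thus have
\[
M\ge\frac K4\sqrt{\frac{k}{6\nu}}\ge\ell.
\]
Since $s^2\le3K^2/\nu$, we have $k\le1+300\ell^2/s^2$. It follows that $\Prob(\mathcal A,\,M\ge\ell)\ge ce^{-C\ell^2/s^2}$.

By Lemma~\ref{lem:mgf}, $\Prob(M>C_1(\ell+s))$ is at most half of this lower bound when $C_1$ is a large absolute constant. Hence some integer $\ell'\in[\ell,C_1(\ell+s)]$ satisfies
\[
\Wt_K^N(\ell')\ge c\,p_K^N\,(\ell+s)^{-1}e^{-C\ell^2/s^2}.
\]
The monotonicity from Step~1 and the inequality $1+\ell/s\le2e^{\ell^2/s^2}$ give \eqref{eq:weight}.

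\paragraph{Step 3: the first inequality of the lemma.}
Now let $1\le\ell\le K/20$, so that $K\ge20$. We apply \eqref{eq:weight} with $K$ lowered by at most one or $N$ by at most two. This changes $s$ by a bounded factor.

\emph{The case $d=1$, $N\le K$.} The series $F=\sum_Kp_K^Nx^K=(1+x)^N(1-x)^{-N-1}$ satisfies $(1-x^2)F'=(2N+1+x)F$. Thus
\[
Kp_K^N=(2N+1)\,p_{K-1}^N+(K-1)\,p_{K-2}^N\le3Kp_{K-1}^N.
\]
Choose $K'\in\{K-1,K\}$ with the parity of $\ell$. Then $a_\ell\ge\Wt_{K'}^N(\ell)$, and \eqref{eq:weight} gives the claim.

For $d=2$ we first note that
\begin{equation}\label{eq:drop}
\frac{p_K^{N-1}}{p_K^N}=\Prob(l_N=0)\ge\frac12\Big(\frac{N}{N+K}\Big)^2.
\end{equation}
Indeed, in \eqref{eq:urn} we have $\Prob(\epsilon_N=0)\ge\frac12$. Given $\epsilon$, with $k=K-|\epsilon|$, the probability that $g_{N,1}=g_{N,2}=0$ is $2N(2N-1)/((k+2N)(k+2N-1))$.

\emph{The case $d=2$, $N\le K$.} By \eqref{eq:id2}, \eqref{eq:weight} and \eqref{eq:drop},
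\[
a_\ell\ge c\,b_\ell\,\frac{N}{K^2}\,p\,s^{-1}e^{-C\ell^2/s^2},
\]
and $N/K^2\ge s^{-2}$.

\emph{The case $d=2$, $N>K$.} For each $j$, the basis functions with $l_j=1$ span a copy of $\cH_1\otimes V_{K-1}^{N-1}$. Each $\bl$ occurs in at most $K$ of these $N$ copies. Moreover, $\cH_\ell$ occurs in both $\cH_1\otimes\cH_{\ell-1}$ and $\cH_1\otimes\cH_\ell$. Together with \eqref{eq:id1}, this gives
\[
a_\ell\ge\frac NK\Big(W_{K-1}^{N-1}(\ell-1)-W_{K-1}^{N-1}(\ell+1)\Big)\ge\frac\ell K\,\Wt_K^{N-2}(\ell).
\]
Here $\ell\ge b_\ell/3$ and $1/K\ge s^{-2}$, while two applications of \eqref{eq:drop} give $p_K^{N-2}\ge p/64$. The claim again follows from \eqref{eq:weight}.

\paragraph{Step 4: the second inequality.}
Since $V_K^2\subset V_K^N$, it suffices to take $N=2$. For $d=1$, there are at least $K$ integer pairs with $m_1+m_2=\ell$ and $|m_1|+|m_2|\le K$. For $d=2$, the Clebsch--Gordan rule shows that $a_\ell$ counts the pairs with $|l_1-l_2|\le\ell\le l_1+l_2\le K$. Each of the $2\ell+1$ possible differences allows at least $(K-\ell)/2\ge K/4$ sums. In both cases $a_\ell\ge Kh_\ell/4$. \qed

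\end{document}
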